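# Smoothness Along the Path Is Not Enough for Acceleration: Near-Tight Bounds for Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory behind *AI-SARAH* replaces the global smoothness constant $L$ by constants measured on the line segments that the method traverses. If these are at most $\ell$, then *SARAH* minimizes a $\mu$-strongly convex average of $n$ convex functions at a cost governed by $n+\kappa$, where $\kappa=\ell/\mu$. We show that this cannot be accelerated to $n+\sqrt{n\kappa}$. For $\kappa\gtrsim n\log\kappa$, in high dimension and at a fixed relative accuracy, the randomized query complexity is $\min\{\kappa,\sqrt{nL/\mu}\}$, up to a factor $O(\log\kappa)$.

For $n=1$ we also determine how much additional smoothness acceleration needs. Suppose the objective is $\ell$-smooth within distance $r$ of an unknown convex set that contains the starting point and that gradient steps do not leave. Let $R$ be the initial gradient norm divided by $\mu$. For large $\kappa$ and $R/r$, the dimension-free complexity is $\min\{\kappa,\ (R/r)^{1/3}\sqrt\kappa,\ \sqrt{L/\mu}\}$, up to logarithmic factors. The middle term is attained by a new method with adaptive implicit steps.

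## 1 Introduction

We study the problem

$$\min_{w\in\mathbb R^d}\Big[P(w)=\frac1n\sum_{i=1}^n f_i(w)\Big],\tag{1}$$

where each $f_i$ is convex and $L$-smooth (its gradient is $L$-Lipschitz), and $P$ is $\mu$-strongly convex. Given a starting point $\tilde w_0$, we call $\hat w$ an *$\epsilon$-solution* if $\|\nabla P(\hat w)\|\le\epsilon\|\nabla P(\tilde w_0)\|$.

Shi et al. (2021) observed that the curvature met by *SARAH* is often far below $L$. Their *Theoretical-AI-SARAH* measures it on a line segment at every iteration and sets the step-size accordingly. Let $\ell\in[\mu,L]$ bound this local curvature, and write

$$\kappa=\ell/\mu,\qquad K=L/\mu .$$

Up to logarithms, local step-sizes reduce the classical cost $n+K$ to $n+\kappa$, while acceleration reduces it to $n+\sqrt{nK}$. We ask whether the two gains can be combined.

### 1.1 Main Contributions

**Smoothness on the segments does not permit acceleration.** For $\kappa\gtrsim n\log\kappa$, we construct high-dimensional problems on which, with high probability, the local constants computed by *Theoretical-AI-SARAH* all equal $\ell$ for $\lfloor\kappa\rfloor$ outer loops. Yet every randomized algorithm needs $\Omega(\min\{\kappa/\log\kappa,\sqrt{nK}\})$ queries to find a $\frac1{150}$-solution (Theorem 3.1). At this accuracy, the better of the two known methods is therefore optimal within a factor $O(\log\kappa)$ (Corollary 3.2).

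**A margin around the path permits partial acceleration.** For $n=1$, suppose that smoothness extends to distance $r$ from an unknown convex set that is invariant under gradient steps. With $\rho=\|\nabla P(\tilde w_0)\|/(\mu r)$, and for large $\kappa$ and $\rho$, we prove that the dimension-free complexity is

$$\min\{\kappa,\ \rho^{1/3}\sqrt\kappa,\ \sqrt K\}$$

up to logarithmic factors (Theorems 3.4 and 3.5).

To our knowledge, the best earlier lower bounds for these two classes were $\Omega(n+\sqrt{n\kappa})$ and $\Omega(\sqrt\kappa)$, inherited from globally $\ell$-smooth problems. The best earlier upper bound for the second class was $\min\{\kappa,\sqrt K\}$, up to logarithms.

### 1.2 Related Work

**Local smoothness.** *SARAH* is due to Nguyen et al. (2017). Vainsencher et al. (2015) use smoothness near the minimizer in variance-reduced methods, and Malitsky & Mishchenko (2020) adapt gradient descent to local curvature. Mishkin et al. (2024) prove path-dependent rates for both gradient descent and Nesterov's method. Their accelerated rate involves constants along the accelerated method's own path, and our results show that the constants along the gradient path cannot be substituted for them. Rudomanov et al. (2026) study sums of $(L_0,L_1)$-smooth functions, whose curvature is controlled at every point by the gradient norm.

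**Lower bounds.** The globally smooth case is treated by Nemirovski & Yudin (1983), Nesterov (2004) and Woodworth & Srebro (2016). Acceleration is known to fail under relative smoothness (Dragomir et al., 2022; Aguirre & Ostrovskii, 2026) and under a quadratic upper bound (Goujaud et al., 2022). Closest to our trade-off is the work of Carmon et al. (2020), who show that about $(R/r)^{2/3}$ minimizations over balls of radius $r$ are necessary and sufficient. There every ball is available. Here only balls near an unknown set are known to be cheap.

**Techniques that we borrow.** Our construction uses Nemirovski's ordered maximum and Nesterov's chain, with the dead zones and random rotations of Woodworth & Srebro (2016). It also uses smoothing by infimal convolution (Guzmán & Nemirovski, 2015), a norm term against distant queries (Diakonikolas & Guzmán, 2020), and direct sums (Agarwal & Bottou, 2015). The new element is a maximum that hides a smooth function from every algorithm, while agreeing with it near a box that contains the gradient path.

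## 2 Motivation

Picture $M$ beads on parallel wires, all starting at $0$ and pushed forward with unit force. Bead $j$ meets a soft brake at a position proportional to $j$ and stops there. The energy of this system has curvature $O(1)$. Gradient descent moves the beads together and parks them one at a time, in $O(M)$ steps. Momentum needs only about $\sqrt M$ steps, but it drives beads far past their brakes.

*What if the function changes just behind each brake?* Gradient descent never goes there, so it does not notice. We place a wall behind each brake, and arrange that a query which overshoots many walls receives information only about the first. After a random rotation, an algorithm cannot tell the undiscovered beads apart, so it can only move them together. It then discovers one bead per query and is no faster than gradient descent.

To leave a wide smooth margin, we replace each bead by a train of $b$ beads joined by springs. Within the margin, a few beads of a train may pass their walls, but the whole train cannot. The springs are then deformed, and their energy masks the walls.

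## 3 Theoretical Analysis

This section states the results, and Appendix A proves them.

A *query* $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. Our lower bounds remain valid if it also returns all higher derivatives that exist at $w$. Algorithms know all parameters and may query arbitrary points. The *complexity* of a class is the least number of queries with which a randomized algorithm finds an $\epsilon$-solution with probability $2/3$, for every problem of the class in every dimension.

Each outer loop of *SARAH* starts from $v_0=\nabla P(w_0)$ and iterates

$$w_t=w_{t-1}-\eta_{t-1}v_{t-1},\qquad v_t=v_{t-1}+\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_{t-1}),\qquad t=1,\dots,m.$$

The index $i_t$ is uniform on $[n]$ and is drawn after $\eta_{t-1}\ge0$ has been chosen. The next outer loop starts at one of the $w_t$. We call $\{w_t-\eta v_t:0\le\eta\le1/\ell\}$ the *segment* at time $t$.

With uniform sampling, *Theoretical-AI-SARAH* takes $\eta_t=1/\max_iL_i^t$, where

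$$L_i^t=\max_{0\le\eta\le1/L_i^t}\|\nabla^2f_i(w_t-\eta v_t)\|.\tag{2}$$

We read $\|\nabla^2f_i(w)\|$ as the local Lipschitz constant of $\nabla f_i$ at $w$, so that it is always defined.

**Theorem 3.1.** *Let $K\ge\kappa\ge2$ and $\kappa\ge4\cdot10^5\,n\log\kappa$. There is a family of problems (1), of dimension polynomial in $\kappa$, with the following properties.*

*(a) Each problem has a convex set $\mathcal B$ such that all $f_i$ are $\ell$-smooth on a neighborhood of $\mathcal B$. With probability at least $1-1/\kappa$, SARAH with step-sizes at most $1/\ell$ keeps all segments of its first $\lfloor\kappa\rfloor$ outer loops in $\mathcal B$. This covers Theoretical-AI-SARAH with uniform sampling, for which $L_i^t=\ell$ for all $i$ and $t$ in these loops.*

*(b) Every randomized algorithm that makes at most $c\min\{\kappa/\log\kappa,\sqrt{nK}\}$ queries fails to find a $\frac1{150}$-solution, with probability at least $0.9$, on some problem of the family. Here $c>0$ is an absolute constant.*

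For the matching upper bound we halve the step-size, because the contraction factor in Theorem 3.1 of Shi et al. exceeds one for the full step. Consider 18 outer loops of *SARAH* with $\eta_t=1/(2\ell)$, $m=\lceil12\kappa\rceil$ and uniformly chosen restart points. We say that (1) is *$\ell$-smooth along SARAH* if, with probability at least $0.9$, all $f_i$ are $\ell$-smooth near all segments of this run.

**Corollary 3.2.** *For the parameters of Theorem 3.1 and $\epsilon=\frac1{150}$, the complexity of the problems that are $\ell$-smooth along SARAH is*

$$\Omega\big(\min\{\kappa/\log\kappa,\ \sqrt{nK}\}\big)\quad\text{and}\quad O\big(\min\{\kappa,\ \sqrt{nK}\log\kappa\}\big).$$

In particular, once $K\ge\kappa^2/n$, no algorithm improves on *SARAH* with local step-sizes by more than a factor $O(\log\kappa)$ on this class.

Shi et al. also consider smoothness on a much larger working set, a ball whose radius is at least of order $R=\|\nabla P(\tilde w_0)\|/\mu$. The next definition covers the range between a segment and such a ball. In the rest of this section $n=1$.

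**Definition 3.3.** A closed convex set $C\ni\tilde w_0$ is a *working set with margin $r>0$* if

- $w-\nabla P(w)/\ell\in C$ for all $w\in C$, and
- $P$ is $\ell$-smooth on $C_r=\{w:\operatorname{dist}(w,C)\le r\}$.

We write $\rho=R/r$. The algorithm knows $r$ but not $C$.

**Theorem 3.4.** *Let $K\ge\kappa\ge2\cdot10^4$, $\rho\ge2\cdot10^4$ and $\epsilon\le\frac1{100}$. The problems with a working set of margin $R/\rho$ have complexity*

$$\Omega\big(\min\{\kappa,\ \rho^{1/3}\sqrt\kappa,\ \sqrt K\}\big).$$

**Theorem 3.5.** *Let $K\ge\kappa\ge1$, $\rho\ge1$ and $0<\epsilon<1$. On every problem with a working set of margin $R/\rho$, a deterministic algorithm finds an $\epsilon$-solution with*

$$O\big(\min\{\kappa,\ \rho^{1/3}\sqrt\kappa,\ \sqrt K\}\,\log^2(2\kappa/\epsilon)\big)$$

*gradient queries.*

For $K\ge\kappa^2$, the two theorems give the following picture.

| Margin $r$ | Complexity, up to logarithms |
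|---|---|
| a small constant times $R$ | $\kappa^{1/2}$ |
| $R/\kappa$, the length of the first gradient step | $\kappa^{5/6}$ |
| $R/\kappa^{3/2}$ or less | $\kappa$ |

The set $C$ contains the minimizer and all iterates of gradient descent with step-size $1/\ell$. So even smoothness near the convex hull of the whole trajectory does not permit acceleration, unless the margin is wide enough.

## 4 Implicit Steps with Error Control

We now describe the method that attains $\rho^{1/3}\sqrt\kappa$ for $1\le\rho\le\kappa^{3/2}$. It uses the implicit step

$$\Pi_\alpha(w)=\arg\min_x\phi(x),\qquad \phi(x)=\alpha P(x)+\tfrac12\|x-w\|^2 .$$

Implicit steps never leave $C$, whatever their length. Invariance of this kind is classical for monotone operators (Brezis, 1973). The difficulty is to compute the step without leaving $C_r$.

> **Algorithm 1**
>
> **Set** $G=\|\nabla P(\tilde w_0)\|$, $\ \theta=\rho^{-2/3}$, $\ \alpha_{\max}=\theta/\mu$, $\ \delta=\epsilon\theta r/(1000\kappa)$ and $w=\tilde w_0$.
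>
> **While** $\|\nabla P(w)\|>\epsilon G$:
>
> 1. If Try$(w,\alpha_{\max})$ accepts, set $\alpha=\alpha_{\max}$ (a *long* step).
> 2. Otherwise bisect $[0,\alpha_{\max}]$, counting $0$ as accepted. Keep an accepted left end $\alpha$ and a rejected right end $\alpha'$, until $\alpha'-\alpha\le r/(16G)$ (a *short* step).
> 3. Replace $w$ by the point returned by Try$(w,\alpha)$.

### 4.1 Compute the Implicit Step

We use the following known result (Tseng, 2008). Let $\phi$ be convex and $\beta$-smooth on a closed convex set $X$, with minimizer $x^*$ over $X$. Then an accelerated method that queries only points of $X$ achieves $\phi(x_t)-\phi(x^*)\le2\beta\|x_0-x^*\|^2/t^2$. If $\phi$ is also $1$-strongly convex, a round of $\lceil4\sqrt\beta\rceil$ iterations halves the distance to $x^*$.

The routine Try$(w,\alpha)$ takes $\beta=2\kappa\theta$, and takes $X$ to be the ball of radius $r/4$ around the explicit step $w-\alpha\nabla P(w)$. Starting at the center, it runs $\lceil\log_2(\beta r/\delta)\rceil$ rounds and returns the final point $x$. It accepts if $\|\nabla\phi(x)\|\le\delta$.

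### 4.2 Choice of Step-size

The bisection finds a step-size at which the explicit and implicit steps differ by at least $r/8$. This resembles local error control in numerical ODE solvers. Such a difference forces the gradient norm to drop by a multiple of $\theta G$, so there are only $O(\rho^{2/3})$ short steps. Each costs about $\sqrt{\kappa\theta}$ queries, which gives the total $\rho^{1/3}\sqrt\kappa$.

## 5 Conclusion

For ill-conditioned, high-dimensional problems that are smooth along *SARAH*, local step-sizes and acceleration cannot be combined in the worst case, up to a logarithmic factor. For $n=1$, a margin around an invariant convex set restores acceleration gradually, at the rate $\rho^{1/3}\sqrt\kappa$. Our lower bounds do not capture the factor $\log(1/\epsilon)$, and the sharp dependence on the margin for $n>1$ remains open.

## Appendix A. Technical Results and Proofs

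### A.1 Technical Preliminaries

Inequalities between vectors are coordinatewise, $[z,z']$ denotes a box, and $\mathbf 1$ is the all-ones vector.

**Gradient differences.** Suppose $\phi$ is $\mu'$-strongly convex, with $\mu'\ge0$, and $\ell$-smooth near the segment from $x$ to $y$. Then

$$\nabla\phi(x)-\nabla\phi(y)=A(x-y)\quad\text{for a symmetric }A\text{ with }\mu' I\preceq A\preceq\ell I.\tag{3}$$

To see this, mollify $\phi$, integrate the Hessian along the segment, and pass to a convergent subsequence.

**Envelopes.** For a finite convex function $\phi$ and $\lambda>0$, let $\tilde\phi(w)=\min_y\{\phi(y)+\frac\lambda2\|y-w\|^2\}$, and let $\pi_\phi(w)$ be the minimizer. The envelope $\tilde\phi$ is convex and $\lambda$-smooth, and it is $\beta$-smooth whenever $\phi$ is. Its gradient satisfies

$$\nabla\tilde\phi(w)=\lambda(w-\pi_\phi(w))\in\partial\phi(\pi_\phi(w)).$$

Directly from the definition,

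$$\text{if }\phi\le\chi\text{ everywhere, with equality at }\pi_\phi(w),\text{ then }\tilde\phi(w)=\tilde\chi(w).\tag{4}$$

**Ramps.** Let $H_B(u)=\max_{0\le s\le B}(su-s^2/2)$. This function is convex, nondecreasing in $u$ and $B$, and zero for $u\le0$. Its derivative is $\min\{u_+,B\}$. For $b,E>0$,

$$b^2H_B(u/b)=H_{bB}(u),\qquad H_{B+E}(u+E)\ge H_B(u)+Eu_+ .\tag{5}$$

The identity is a change of variable. The inequality is trivial for $u\le0$. For $u>0$, take the maximizer $s$ for $H_B(u)$ and use $s+E$ on the left.

### A.2 The Hard Function

Fix an integer $b\ge1$ and a positive multiple $J$ of $4$. Set

$$M=Jb,\qquad D=25b,\qquad\lambda=6M,\qquad\nu=\frac1{100M}.$$

Write each $j\in[M]$ as $j=(k-1)b+a$, with *block* $k\in[J]$ and *position* $a\in[b]$. Call $j$ *guarded* if $a\le\lceil b/2\rceil$. For $z\in\mathbb R^M$ define

$$\psi_j(z)=\begin{cases}b\,H_2(z_j-kD),&a=1\quad\text{(a brake)},\\ b\,H_{2J}(|z_j-z_{j-1}|-4),&a>1\quad\text{(a spring)}.\end{cases}$$

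For guarded $j$, define the wall

$$\omega_j(z)=H_{B_k}(z_j-c_j),\qquad B_k=2b(J-k+1),\qquad c_j=kD+15b+4a.$$

For the other $j$, set $\omega_j=0$. Let

$$S=\sum_{j=1}^M\psi_j,\qquad g_j=\psi_1+\dots+\psi_j+\omega_j,\qquad F_j=\max_{s\le j}g_s .$$

These functions are convex, nonnegative and zero at the origin. Moreover $S\le F_M$, and $F_j$ depends only on $z_1,\dots,z_j$. The function $S$ is $4b$-smooth, since its terms are $b$-smooth functions of the rows of a bidiagonal matrix of norm at most $2$.

Each coordinate enters $g_j$ through at most two terms $\psi_s$ and one wall, each of slope at most $2M$. Hence

$$\text{all subgradients of }S\text{ and of }F_j\text{ have }\ell_\infty\text{-norm at most }\lambda.\tag{6}$$

For $U\in\mathbb R^{d\times M}$ with orthonormal columns, define

$$N(w)=2\lambda\sqrt M\,\big(\|w\|-35M^{3/2}\big),\qquad\Phi_j(w)=\max\{F_j(U^\top w),N(w)\},$$

$$p_j(w)=\tilde\Phi_j(w)-\langle U\mathbf 1,w\rangle+\frac\nu2\|w\|^2 .$$

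The hard function is $p^U=p_M$. It is $\nu$-strongly convex and $7M$-smooth. We compare it with the $5b$-smooth function

$$q(z)=\tilde S(z)-\langle\mathbf 1,z\rangle+\frac\nu2\|z\|^2 .$$

**Lemma A.1.** *Let $\underline z_j=kD$ for $j$ in block $k$. There is a vector $\bar z\in[\underline z,\underline z+6b\mathbf 1]$ with $\nabla q(\bar z)\ge\mathbf 1$. For $0<\eta\le1/(5b)$, the map $T=I-\eta\nabla q$ sends $[0,\bar z]$ into itself. The minimizer $z^*$ of $q$ lies in $[\underline z,\bar z]$, and $\nabla q(0)=-\mathbf 1$.*

*Proof.* Define $y$ by $y_j=kD+2$ for $a=1$, and $y_j=y_{j-1}+4+2(b-a+1)/b$ for $a>1$. At $y$, the term in position $a$ has slope $2(b-a+1)$, so $\nabla S(y)=2\cdot\mathbf 1$. Put $\bar z=y+(2/\lambda)\mathbf 1$. Then $\bar z\in[\underline z,\underline z+6b\mathbf 1]$ and $\pi_S(\bar z)=y$. Hence $\nabla q(\bar z)=\mathbf 1+\nu\bar z\ge\mathbf 1$.

Both $0$ and $\underline z$ minimize $S$. Therefore $\nabla q(0)=-\mathbf 1$ and $\nabla q(\underline z)=\nu\underline z-\mathbf 1\le0$.

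Next we show that $T$ preserves order. The derivative $\partial_jS$ is $4b$-Lipschitz and is nonincreasing in every coordinate other than $j$. So the map

$$(x,z)\mapsto\frac{4bx-\nabla S(x)+\lambda z}{4b+\lambda}$$

preserves order. Iterating it in $x$ from $0$ is gradient descent on $S+\frac\lambda2\|\cdot-z\|^2$, which converges to $\pi_S(z)$. Thus $\pi_S$ preserves order. Since $\partial_j\tilde S(z)=\lambda(z_j-\pi_S(z)_j)$, the derivative $\partial_jq$ is nonincreasing in every coordinate other than $j$. It is also $5b$-Lipschitz, so $T$ preserves order.

We have $T(0)\ge0$, $T(\underline z)\ge\underline z$ and $T(\bar z)\le\bar z$. Hence both $[0,\bar z]$ and $[\underline z,\bar z]$ are invariant. The second box contains $z^*=\lim_tT^t(\underline z)$. ∎

The next lemma shows that the walls have no effect on the open convex set

$$W=\{Uz+x:\ z\in[-\mathbf 1,\bar z+\mathbf 1],\ \|x\|<2b^{3/2}\}.$$

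**Lemma A.2.** *For $w\in W$, we have $p^U(w)=q(U^\top w)+\frac\nu2\|w-UU^\top w\|^2$. In particular, $p^U$ is $5b$-smooth on $W$, its minimizer is $Uz^*$, and $\|\nabla p^U(0)\|=\sqrt M$.*

*Proof.* Let $\phi=S\circ U^\top$, so that $\phi\le\Phi_M$ and $\tilde\phi=\tilde S\circ U^\top$. Put $w'=\pi_\phi(w)$ and $y=U^\top w'$. By (4), it suffices to show $\Phi_M(w')=S(y)$.

By (6), $w'-w=Us$ with $\|s\|_\infty\le1$. Since $\|w\|\le34M^{3/2}$, we get $\|w'\|\le35M^{3/2}$ and so $N(w')\le0$. We also get $y\le\bar z+2\cdot\mathbf 1+\zeta$ for some $\zeta$ with $\|\zeta\|<2b^{3/2}$.

It remains to prove $g_j(y)\le S(y)$ for all $j$. This is clear if $\omega_j(y)=0$. So let $j$ be guarded, in block $k$, with $u=y_j-c_j>0$.

At least $b/2$ indices of this block have position at least $\lceil b/2\rceil$. One of them, say $j'$, has $\zeta_{j'}\le3b$. Then $j'\ge j$ and $y_{j'}\le kD+11b$. Hence $y_j-y_{j'}\ge u+4b$, which forces $j'>j$ and

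$$\sum_{s=j+1}^{j'}\big(|y_s-y_{s-1}|-4\big)\ge u .$$

Pad this sum with zeros to $b$ terms. Jensen's inequality and (5) give

$$\sum_{s=j+1}^{j'}\psi_s(y)\ge b^2H_{2J}(u/b)=H_{2M}(u)\ge\omega_j(y).$$

Thus $g_j(y)\le S(y)$. ∎

We now show that the walls hide the later coordinates. Let $V_j\subset\mathbb R^M$ be the span of $\mathbf 1$ and the first $j$ coordinate vectors.

**Lemma A.3.** *Let $j$ be guarded. Then $p^U=p_j$ on the open set*

$$\{w:\operatorname{dist}(U^\top w,V_{j-1})<1\}\ \cup\ \{w:\|w\|>72M^{3/2}\}.$$

*Proof.* **Step 1.** Suppose the coordinates $y_j,\dots,y_M$ of a vector $y$ differ pairwise by at most $4$. We claim that $F_M(y)=F_j(y)$.

All springs with index above $j$ vanish at $y$. Let $k$ be the block of $j$, and let $s>j$ lie in the same block. Either $\omega_s=0$, or $s$ is guarded and $y_s-c_s\le y_j-c_j$. In both cases $g_s(y)\le g_j(y)$.

If $k<J$, let $s$ be the first index of block $k+1$, and put $u=y_s-(k+1)D$. Since $c_j\le kD+19b$, we have $y_j-c_j\ge u+6b-4\ge u+2b$. By (5) with $E=2b$,

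$$\psi_s(y)+\omega_s(y)\le2b\,u_++H_{B_{k+1}}(u)\le H_{B_k}(u+2b)\le\omega_j(y).$$

So $g_s(y)\le g_j(y)$. The index $s$ is guarded, and repeating the argument from $s$ proves the claim.

**Step 2.** Let $\operatorname{dist}(U^\top w,V_{j-1})<1$, and put $w'=\pi_{\Phi_j}(w)$. The term $N$ can be active only away from the origin, where its gradient is a positive multiple of the point. Together with (6), this gives

$$\lambda(w-w')=Uh+\sigma w'\quad\text{with }\|h\|_\infty\le\lambda\text{ and }\sigma\ge0 .$$

Therefore

$$U^\top w'=\frac{U^\top w-h/\lambda}{1+\sigma/\lambda}.$$

The coordinates $j,\dots,M$ of $U^\top w$ differ pairwise by at most $2$, so those of $U^\top w'$ differ by at most $4$. Step 1 gives $\Phi_M(w')=\Phi_j(w')$, and (4) gives $p^U(w)=p_j(w)$.

**Step 3.** Let $\|w\|>72M^{3/2}$, and put $w'=\pi_N(w)$. Then $\|w'\|\ge\|w\|-2\sqrt M\ge70M^{3/2}$. Hence $N(w')\ge\lambda\sqrt M\|w'\|\ge F_M(U^\top w')$, where the last inequality uses (6). By (4), both $\tilde\Phi_M(w)$ and $\tilde\Phi_j(w)$ equal $\tilde N(w)$. ∎

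**Lemma A.4.** *Let $d>M$ and let $U$ be uniformly random. Let a deterministic algorithm make at most $M/4$ queries to $p^U$ and return $\hat w$. With probability at least $1-2600M^5/(d-M)$,*

$$\|\nabla p^U(\hat w)\|>\sqrt M/100 .$$

*Proof.* We may assume that there are exactly $Q=M/4$ queries. Let $j_1<j_2<\cdots$ be the guarded indices, and put $j_0=0$. At least half of each block is guarded, so $j_Q\le M/2$.

Consider a simulated run in which query $s$ is answered using $p_{j_s}$. Denote its queries by $x_1,\dots,x_Q$ and its output by $x_{Q+1}$. The function $p_j$ depends on $U$ only through the restriction of $U$ to $V_j$. So $x_s$ is determined by the restriction of $U$ to $V=V_{j_{s-1}}$.

Condition on this restriction. For a unit vector $v\perp V$, the vector $Uv$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. Summing over an orthonormal basis of $V^\perp$ gives

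$$\mathbb E\big[\operatorname{dist}(U^\top x_s,V)^2\ \big|\ U|_V\big]\le\frac{M\|x_s\|^2}{d-M}.$$

Apply Markov's inequality and a union bound over the $Q+1\le M/2$ points. With the stated probability, every $x_s$ satisfies

$$\|x_s\|>72M^{3/2}\quad\text{or}\quad\operatorname{dist}(U^\top x_s,V_{j_{s-1}})<1 .$$

On this event, Lemma A.3 shows that $p^U=p_{j_s}$ near $x_s$ for each $s\le Q$. So the true run equals the simulated run, and $\hat w=x_{Q+1}$.

For $M/2<j\le3M/4$, Lemma A.1 gives $z^*_{j+M/4}-z^*_j\ge DJ/4-6b\ge4M$. Every vector in $V_{M/2}$ has equal entries at these two indices. Hence

$$\operatorname{dist}(z^*,V_{M/2})^2\ge\frac M4\cdot\frac{(4M)^2}2=2M^3 .$$

Also $\|z^*\|\le31M^{3/2}$ and $M\ge4$. So in either alternative for $\hat w$, we have $\|\hat w-Uz^*\|>M^{3/2}$. Strong convexity gives $\|\nabla p^U(\hat w)\|>\nu M^{3/2}=\sqrt M/100$. ∎

### A.3 Proof of Theorem 3.1

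Take $b=1$. Let $J=M$ be the largest multiple of $4$ with

$$J\le\min\Big\{\frac{\kappa}{10^5\,n\log\kappa},\ \sqrt{\frac K{700n}}\Big\}.$$

The hypotheses ensure $J\ge4$. Multiplying all functions by a constant only rescales the step-sizes, so we may assume $\mu=\nu/n=1/(100nJ)$. Then $\ell=\kappa\mu\ge1000\log\kappa$ and $L=K\mu\ge7J$.

For $w=(w^1,\dots,w^n,w^{n+1})\in(\mathbb R^d)^n\times\mathbb R$, define

$$f_i(w)=p^{U_i}(w^i)+\frac\ell2(w^{n+1})^2,\qquad\tilde w_0=0 .$$

The family is indexed by $U_1,\dots,U_n$, and we take $d=M+26000\,nM^5$. Each $f_i$ is convex and $L$-smooth, and $P$ is $\mu$-strongly convex.

**Part (a).** Let

$$\mathcal B=\{w:\ w^i\in U_i[-\mathbf 1,\bar z+\mathbf 1]\text{ for all }i\in[n],\ \ w^{n+1}=0\}.$$

By Lemma A.2, all $f_i$ are $\ell$-smooth near $\mathcal B$. Because of the last coordinate, $\|\nabla^2f_i\|\ge\ell$ everywhere, with equality on $\mathcal B$. So the step-sizes given by (2) are at most $1/\ell$, and $L_i^t=\ell$ whenever the segment at time $t$ lies in $\mathcal B$.

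For $b=1$ the function $q(z)=\sum_jq_j(z_j)$ is separable. Each $q_j$ is convex and $5$-smooth, and

$$q_j'\le-1\text{ on }(-\infty,0],\qquad q_j'\ge1\text{ on }[\bar z_j,\infty),\qquad|q_j'|\le2\text{ on }[-1,\bar z_j+1].\tag{7}$$

The first two bounds follow from Lemma A.1. The third follows from $0\le\partial_j\tilde S\le2$.

Condition on the past at the start of an outer loop with $w_0\in\mathcal B$. While the iterates remain in $\mathcal B$, the vector $v_t^i$ lies in the range of $U_i$, and $v_t^{n+1}=0$. For a pair $(i,j)$, put

$$x_t=(U_i^\top w_t^i)_j,\qquad u_t=n\,(U_i^\top v_t^i)_j,\qquad X_t=u_t-q_j'(x_t).$$

Then $X_0=0$ and $x_t=x_{t-1}-\eta_{t-1}u_{t-1}/n$. We can therefore write

$$q_j'(x_t)-q_j'(x_{t-1})=-a_tu_{t-1}/n,$$

where $a_t\in[0,5/\ell]$ is determined before $i_t$ is drawn. Let $\xi_t$ be the indicator of $i_t=i$. As long as the iterates lie in $\mathcal B$,

$$u_t=(1-a_t\xi_t)u_{t-1},\qquad X_t-X_{t-1}=-a_tu_{t-1}\Big(\xi_t-\frac1n\Big).\tag{8}$$

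In particular, $u_t$ keeps its sign and $|u_t|\le2$.

Let $\tau$ be the first time at which $|X_t|>1/2$ for some pair $(i,j)$. Suppose $t<\tau$ and $w_t\in\mathcal B$. Along the segment at time $t$, each coordinate moves by at most $2/(n\ell)\le1$. By (7), it moves up if $x_t\le0$ and down if $x_t\ge\bar z_j$. So the segment lies in $\mathcal B$, and with it $w_{t+1}$. By induction, all segments before time $\tau$ lie in $\mathcal B$, and (8) holds for all $t\le\tau$.

Thus $X_{t\wedge\tau}$ is a martingale with increments bounded by $\gamma=10/\ell$. Since $u_t$ keeps its sign, the predictable quadratic variation is at most

$$\gamma\sum_{s\le t\wedge\tau}\frac{a_s|u_{s-1}|}n=\gamma\,\big|q_j'(x_{t\wedge\tau})-q_j'(x_0)\big|\le4\gamma .$$

Freedman's inequality (Freedman, 1975) states that a martingale started at $0$, with increments bounded by $\gamma$ and predictable quadratic variation at most $V$, ever reaches absolute value $y$ with probability at most $2\exp\big(-\frac{y^2/2}{V+\gamma y/3}\big)$. For $y=1/2$ and $V=4\gamma$, this equals $2e^{-0.003\ell}\le2\kappa^{-3}$. A union bound over the $nJ\le\kappa/2$ pairs and the $\lfloor\kappa\rfloor$ outer loops proves (a).

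**Part (b).** Draw $U_1,\dots,U_n$ independently and uniformly. Fix $i$, and condition on the random seed of the algorithm and on all matrices other than $U_i$. The algorithm is then a deterministic algorithm for $p^{U_i}$, which we stop if it attempts more than $J/4$ queries to $f_i$. By Lemma A.4, except with probability $1/(10n)$, either $f_i$ is queried more than $J/4$ times or $\|\nabla p^{U_i}(\hat w^i)\|>\sqrt J/100$.

With probability at least $0.9$, this holds for all $i$. If the algorithm makes at most $nJ/8$ queries, then at least $n/2$ components receive at most $J/4$ of them. Since $\|\nabla P(0)\|^2=J/n$,

$$\|\nabla P(\hat w)\|^2>\frac1{n^2}\cdot\frac n2\cdot\frac J{10^4}>\frac{\|\nabla P(0)\|^2}{150^2}.$$

By averaging, some fixed choice of the matrices makes the algorithm fail with probability at least $0.9$. Finally, $nJ/8\ge c\min\{\kappa/\log\kappa,\sqrt{nK}\}$. ∎

### A.4 Proof of Corollary 3.2

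By Theorem 3.1(a), the hard problems are $\ell$-smooth along *SARAH*. So the lower bound follows from Theorem 3.1(b).

The bound $O(\kappa)$ follows from the argument of Nguyen et al. (2017) with a stopping time. Call a segment *good* if all $f_i$ are $\ell$-smooth near it. For the analysis, set all step-sizes to zero from the first bad segment onward.

By (3), $v_t=(I-A_t)v_{t-1}$ with $0\preceq A_t\preceq I/2$. Hence

$$\|v_t-v_{t-1}\|^2\le\tfrac13\big(\|v_{t-1}\|^2-\|v_t\|^2\big).$$

Within an outer loop, $v_t-\nabla P(w_t)$ is a martingale whose increments are the centered increments of $v_t$. So $\mathbb E\|v_t-\nabla P(w_t)\|^2\le\|v_0\|^2/3$. On a good segment, with $\eta=1/(2\ell)$,

$$P(w_t-\eta v_t)\le P(w_t)-\frac\eta2\|\nabla P(w_t)\|^2+\frac\eta2\|v_t-\nabla P(w_t)\|^2 .$$

Sum over $t=0,\dots,m$ and use $P(w_0)-\min P\le\|v_0\|^2/(2\mu)$. The restart point $\tilde w$ then satisfies

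$$\mathbb E\big[\|\nabla P(\tilde w)\|^2;\ \text{all segments good}\big]\le\Big(\frac{2\kappa}{m+1}+\frac13\Big)\|v_0\|^2\le\frac12\|v_0\|^2 .$$

After 18 outer loops, the failure probability is at most $0.1+150^2\cdot2^{-18}<0.2$. The cost is $O(n+\kappa)=O(\kappa)$.

For the other bound we may assume $\sqrt{nK}\le\kappa$. The method of Lan et al. (2019) reduces the expected objective gap of (1) by a factor $\delta'$ with $O((n+\sqrt{nK})\log(nK/\delta'))$ queries. With $\delta'=\epsilon^2/(3K)$, Markov's inequality gives an $\epsilon$-solution with probability $2/3$, at cost $O(\sqrt{nK}\log\kappa)$. ∎

### A.5 Proof of Theorem 3.4

Let $J$ be the largest multiple of $4$ with

$$J\le\min\big\{\kappa/500,\ (\rho/100)^{2/3},\ \sqrt{K/700}\big\},$$

and let

$$b=\Big\lfloor\min\big\{\sqrt{\kappa/(500J)},\ \sqrt{K/700}\,/J\big\}\Big\rfloor .$$

Then $J\ge4$ and $b\ge1$. We have $M\ge J$ and $M\ge\frac12\min\{\sqrt{J\kappa/500},\sqrt{K/700}\}$. Whichever of the three terms determines $J$, it follows that

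$$M=\Omega\big(\min\{\kappa,\rho^{1/3}\sqrt\kappa,\sqrt K\}\big).$$

After rescaling, we may take $\mu=\nu$, $P=p^U$ and $\tilde w_0=0$. The choices of $J$ and $b$ give

$$\ell=\kappa\nu\ge5b,\qquad L=K\nu\ge7M,\qquad r=\frac{100M^{3/2}}\rho\le b^{3/2}.$$

Let $C=U[0,\bar z]$. Then $C_r\subset W$, so by Lemmas A.1 and A.2, $C$ is a working set with margin $r$.

Take $d=M+26000M^5$, and apply Lemma A.4 for each value of the random seed. By averaging, every randomized algorithm with at most $M/4$ queries fails to find a $\frac1{100}$-solution, with probability at least $0.9$, for some $U$. ∎

### A.6 Proof of Theorem 3.5

By (3), the map $T=I-\nabla P/\ell$ is a $(1-1/\kappa)$-contraction of $C$ into itself.

**Lemma A.5.** *Fix $w$ and let $g=\nabla P(w)$. For $\alpha>0$, put $w^+=\Pi_\alpha(w)$, $g^+=\nabla P(w^+)$ and $\Delta(\alpha)=\|w^+-(w-\alpha g)\|$. Put $\Delta(0)=0$. Then:*

1. *$\operatorname{dist}(w^+,C)\le\operatorname{dist}(w,C)$.*
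2. *$(1+2\mu\alpha)\|g^+\|^2+\Delta(\alpha)^2/\alpha^2\le\|g\|^2$.*
3. *$\Delta$ is $2\|g\|$-Lipschitz.*

*Proof.* (1) For $y\in C$, the map $x\mapsto(y+\alpha\ell\,T(x))/(1+\alpha\ell)$ is a contraction of $C$ into itself. Its fixed point satisfies $x=y-\alpha\nabla P(x)$, so it equals $\Pi_\alpha(y)$. Thus $\Pi_\alpha(C)\subset C$, and the claim follows because $\Pi_\alpha$ is nonexpansive.

(2) We have $w^+-w=-\alpha g^+$, so $\Delta(\alpha)=\alpha\|g-g^+\|$. Strong convexity gives $\langle g-g^+,g^+\rangle\ge\mu\alpha\|g^+\|^2$. Now expand $\|g\|^2=\|g^++(g-g^+)\|^2$.

(3) For $\alpha'\ge0$ we have $w^+=\Pi_{\alpha'}(w+(\alpha'-\alpha)g^+)$. Nonexpansiveness and (2) give $\|w^+-\Pi_{\alpha'}(w)\|\le|\alpha'-\alpha|\,\|g\|$. The explicit step is also $\|g\|$-Lipschitz in $\alpha$. ∎

*Proof of Theorem 3.5.* Since $\nabla P(w)=\ell(w-T(w))$, gradient descent finds an $\epsilon$-solution with $O(\kappa\log(2/\epsilon))$ queries. Nesterov's method needs $O(\sqrt K\log(2K/\epsilon))$ queries (Nesterov, 2004), and we use it only when $K\le\kappa^2$. It remains to analyze Algorithm 1 for $\rho\le\kappa^{3/2}$. In this range $\kappa\theta\ge1$, so $\beta=2\kappa\theta\ge1+\ell\alpha_{\max}$.

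Consider an iteration that starts with $\operatorname{dist}(w,C)\le r/2$ and $\epsilon G<\|g\|\le G$.

*Accepted trials are accurate.* Since $\phi$ is $1$-strongly convex, an accepted point $x$ satisfies $\|x-w^+\|\le\delta$. By Lemma A.5(1), both points lie in $C_r$. Using $\mu r\le G$, we obtain

$$\operatorname{dist}(x,C)\le\operatorname{dist}(w,C)+\delta,\qquad\|\nabla P(x)\|\le\|g^+\|+\ell\delta\le\|g^+\|+\frac{\epsilon\theta G}{1000}.\tag{9}$$

*A trial with $\Delta(\alpha)\le r/4$ is accepted.* In this case the ball $X$ contains $w^+$ and lies within distance $r/2$ of it. Hence $X\subset C_r$, and $\phi$ is $\beta$-smooth on $X$. The rounds of Try then give $\|x-w^+\|\le\delta/\beta$, so $\|\nabla\phi(x)\|\le\delta$.

*Long steps.* Lemma A.5(2) gives $\|g^+\|\le(1+2\theta)^{-1/2}\|g\|\le(1-\theta/3)\|g\|$. By (9), the gradient norm is multiplied by at most $1-\theta/4$.

*Short steps.* The rejected end satisfies $\Delta(\alpha')>r/4$. By Lemma A.5(3), $\Delta(\alpha)\ge r/8$, and in particular $\alpha>0$. Since $(r/\alpha_{\max})^2=\theta G^2$, Lemma A.5(2) gives

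$$\|g^+\|^2\le\|g\|^2-\frac{\theta G^2}{64},\qquad\text{and hence}\qquad\|g^+\|\le\|g\|-\frac{\theta G}{128}.$$

By (9), the gradient norm drops by at least $\theta G/256$.

So, while $\operatorname{dist}(w,C)\le r/2$, there are at most $256/\theta$ short steps and $1+4\log(1/\epsilon)/\theta$ long steps. This is at most $261/(\theta\epsilon)$ steps in total. By (9), they increase the distance to $C$ by at most $261\delta/(\theta\epsilon)<r/2$. The distance condition therefore holds until the algorithm stops.

A long step uses one trial. A short step uses $O(\log(2\rho))$ trials, because $G\alpha_{\max}/r=\rho^{1/3}$. Each trial costs $O(\sqrt{\kappa\theta}\log(2\kappa/\epsilon))$ queries, because $\beta r/\delta=2000\kappa^2/\epsilon$. The total is

$$O\big(\sqrt{\kappa/\theta}\,\log^2(2\kappa/\epsilon)\big)=O\big(\rho^{1/3}\sqrt\kappa\,\log^2(2\kappa/\epsilon)\big).\qquad∎$$
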